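\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{remark}{Remark}
\def\Kc{{\mathcal K}}
\def\Lc{{\mathcal L}}
\def\R{{\mathbb R}}
\def\Po{{\rm Po}}

\title{{\bf Robust Bayesian Count Regression on the Log Scale: A Short Proof of Posterior Robustness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-1.5cm}
\begin{center}
{\bf \large Abstract}
\end{center}
A single extreme count can dominate the posterior distribution in Poisson regression. Hamura, Irie and Sugasawa showed that a multiplicative error with a rescaled beta component prevents this. If the outliers are not too numerous, their effect vanishes as they diverge, under any proper prior for the regression coefficients. The proof, however, rests on a long series of integral estimates. This study gives a self-contained proof of little more than a page. On the log scale the likelihood is a convolution, and the inequality $1+|t+t'|\le(1+|t|)(1+|t'|)$ bounds it for outliers and non-outliers in a single step. The condition on the number of outliers is unchanged, while the random effects need only a finite moment instead of being normal and independent of the coefficients. We illustrate the result with log-$t$ errors and negative binomial sampling.

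%------------------------------------------------------------
\section{Introduction}

Regression models for counts are often fitted to data in which a few observations are far larger than the rest. A Bayesian model is called posterior robust if, as those observations diverge, the posterior converges to the one obtained by deleting them. \citet[Theorem~3]{HIS2025} established this property for Poisson regression with rescaled beta (RSB) errors. Their theorem allows any proper prior for the regression coefficients. The prior may therefore have no moments, and the non-outlying observations must be shown to hold the outliers in check.

Outlier rejection was first studied for a location parameter \citep{Dawid1973,OHagan1979,OHagan1990,DA2007}, and later for location-scale and linear regression models \citep{Desgagne2015,GDB2020,HIS2022}. Two papers aim at simpler proofs. \cite{Hamura2023} treats linear regression with a continuous response, under a tail condition on the prior. \cite{Gagnon2025} gives a short argument for linear regression and applies it in a generalized linear model setting. However, its simplicity comes from sub-exponential priors for the coefficients, so it does not yield the theorem above.

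For counts with a general proper prior, the only proof known to us is the original one, on which the recent work of \cite{PV2026} also relies. It uses four lemmas, one of them imported from \cite{HIS2022}. Most of the effort goes into a dominating function (their Lemma~S4). Its construction needs upper and lower bounds on the error density, separate calculations for outliers and non-outliers, a case distinction on the sign of the regression term, and ten auxiliary constants.

In this study, we show that these calculations can be avoided by making three choices. First, we write the likelihood as a convolution in the log intensity and bound the error density by a single symmetric weight. Second, we normalize the likelihood of an outlier by an integral of that weight, rather than by the likelihood at a reference parameter value. No ratio of error densities then arises, and the bounds for outliers and non-outliers become the two halves of the one-line inequality (\ref{key}). Third, we keep each linear predictor whole instead of separating the random effect from it. This also removes the need for exponential moments.

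Several ingredients are inherited. Passing to the limit by dominated convergence is standard, and the comparison of a density with a power weight is in the spirit of the credence of \cite{OHagan1990}. Inequality (\ref{peetre}) below is the classical inequality of Peetre; a one-sided relative of it is Lemma~S2 of \cite{HIS2025}. Our pointwise limit uses the same truncation idea as their Lemma~S1, and ordering the predictors by size is the idea behind Lemma~S4 of \cite{HIS2022}. None of these results is assumed here.

Section~\ref{sec:log} describes the RSB mixture on the log scale and states the likelihood bounds. Section~\ref{sec:main} presents the regression model and the robustness theorem. Section~\ref{sec:ill} gives two further models that the theorem covers, and Section~\ref{sec:remark} concludes. The two proofs are given in full in the Supplementary Material that follows the references.

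{\bf Notation:} $\Po(k|\lambda)=\lambda^ke^{-\lambda}/k!$ is the Poisson probability function, ${\rm Ga}(a,b)$ is the gamma distribution with shape $a$ and rate $b$, and $B(a,b)$ is the beta function. For a vector, $|\cdot|$ is the Euclidean norm, and for a set it is the number of elements.

%------------------------------------------------------------
\section{Rescaled beta distributions on the log scale}\label{sec:log}

For $a,b>0$, the RSB distribution has density
\[
\pi_{\rm RSB}(\eta;a,b)=\frac{1}{B(a,b)}\,\frac{\{\log(1+\eta)\}^{a-1}}{(1+\eta)\{1+\log(1+\eta)\}^{a+b}},\qquad \eta>0.
\]
The error $\eta$ in Theorem~3 of \cite{HIS2025} follows the {\it RSB mixture}
\[
(1-s)\,{\rm Ga}(\alpha,\alpha)+s\,{\rm RSB}(a,b),
\]
with fixed $\alpha>0$ and $0<s\le 1$. Writing $u=\log(1+e^t)$, the density of $\log\eta$ is
\[
h(t)=(1-s)\frac{\alpha^\alpha}{\Gamma(\alpha)}\exp(\alpha t-\alpha e^t)+\frac{s}{B(a,b)}\,\frac{e^t}{1+e^t}\,\frac{u^{a-1}}{(1+u)^{a+b}}.
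\]
This function is continuous. As $t\to-\infty$ we have $u/e^t\to1$, so the two terms are $O(e^{\alpha t})$ and $O(e^{at})$. As $t\to\infty$ we have $u/t\to1$, so $t^{1+b}h(t)\to s/B(a,b)$. In terms of the weight
\[
w(t)=(1+|t|)^{1+b},
\]
it follows that
\begin{equation}\label{tail}
M=\sup_{t\in\R}w(t)h(t)<\infty\qquad\text{and}\qquad A=\lim_{t\to\infty}w(t)h(t)>0.
\end{equation}
Nothing else about the RSB mixture will be used. From now on, $h$ is any probability density that satisfies (\ref{tail}) for some $b>0$. The weight is even and at least $1$, and $1+|t+t'|\le(1+|t|)(1+|t'|)$ gives
\begin{equation}\label{peetre}
w(t+t')\le w(t)\,w(t').
\end{equation}

Consider a Poisson count with mean $\eta e^z$. Integrating over $t=z+\log\eta$, the probability that it equals $k$ is
\begin{equation}\label{conv}
f(k;z)=\int_\R \Po(k|e^t)\,h(t-z)\,dt\ \in(0,1].
\end{equation}
For $k\ge1$, the function $\Po(k|e^t)=\exp(kt-e^t)/k!$ decays at least exponentially as $t\to\pm\infty$. Hence the constants
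\[
D_k=\int_\R \Po(k|e^t)\,w(t)\,dt\qquad\text{and}\qquad N_k=\int_\R \frac{\Po(k|e^t)}{w(t)}\,dt
\]
are finite and positive. We never need their values or their rates in $k$.

\begin{prp}\label{prp}
Under (\ref{tail}), the following hold for every $z\in\R$.
\begin{enumerate}
\item[(i)] For every $k\ge1$, we have $f(k;z)\le MD_k/w(z)$ and $f(k;z)/N_k\le Mw(z)$.
\item[(ii)] As $k\to\infty$, we have $f(k;z)/N_k\to A$.
\end{enumerate}
\end{prp}

By (ii), a diverging count eventually carries no information about $z$. By (i), its normalized likelihood grows at most like $w(z)$, uniformly in $k$, while the likelihood of a fixed positive count decays at least like $1/w(z)$.

%------------------------------------------------------------
\section{Posterior robustness of count regression}\label{sec:main}

\subsection{Settings and models}

The counts $y=(y_1,\dots,y_n)$ are conditionally independent, with
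\begin{equation}\label{model}
y_i\sim\Po(\eta_ie^{z_i}),\qquad z_i=x_i^\top\beta+g_i^\top\xi_i.
\end{equation}
Here $x_i\in\R^p$ and $g_i\in\R^q$ are fixed covariates, $\beta$ is the vector of coefficients, and $\xi=(\xi_1,\dots,\xi_n)$ collects the random effects. The variables $\log\eta_i$ have density $h$ and are independent of one another and of $(\beta,\xi)$. Under a prior density $\pi(\beta,\xi)$, the posterior is
\[
p(\beta,\xi|y)\propto\pi(\beta,\xi)\prod_{i=1}^nf(y_i;z_i).
\]
These densities may be taken with respect to any dominating measure, so shared, low-rank or absent random effects are included.

Split $\{1,\dots,n\}$ into non-empty sets $\Kc$ and $\Lc$. The non-outliers $y_\Kc=(y_i)_{i\in\Kc}$ stay fixed. Each outlier $y_j=y_j(\omega)$, $j\in\Lc$, tends to infinity at an arbitrary rate as $\omega\to\infty$. Let $\Kc_+=\{i\in\Kc: y_i\ge1\}$. We assume that
\begin{equation}\label{design}
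\text{any $p$ of the vectors $x_i$, $i\in\Kc_+$, are linearly independent.}
\end{equation}
This is the covariate assumption of \cite{HIS2025}; it is the hypothesis of their Lemma~S3, which they apply to $\Kc_+$.

\subsection{The robustness theorem}

\begin{thm}\label{thm}
Assume (\ref{tail}), (\ref{design}) and $|\Kc_+|+1\ge|\Lc|+p$. Let $\pi(\beta,\xi)$ be any proper prior under which $E\big[|\xi|^{(1+b)|\Lc|}\big]<\infty$. Then
\[
p(\beta,\xi|y)\to p(\beta,\xi|y_\Kc)\qquad\text{as }\omega\to\infty,
\]
both pointwise and in total variation.
\end{thm}

The RSB mixture satisfies (\ref{tail}), and a normal vector has all moments. Taking $\pi(\beta,\xi)=\pi(\beta)\pi(\xi)$ with $\pi(\beta)$ proper and $\pi(\xi)$ normal therefore gives Theorem~3 of \cite{HIS2025} in full. As there, $\pi(\beta)$ may be unbounded and may have arbitrarily heavy tails. Their extension to improper priors follows from the same argument; see Remark~\ref{rem} in Section~\ref{sec:pf-thm}.

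Proposition~\ref{prp} explains the condition on the number of outliers. Each outlier contributes a factor $w(z_j)$, and each positive non-outlier contributes a factor $1/w(z_i)$. When $\beta$ is large, at most $p-1$ of the predictors in $\Kc_+$ can remain small. The other $|\Kc_+|-p+1$ offset one outlier each.

%------------------------------------------------------------
\section{Illustrations}\label{sec:ill}

\subsection{Log-$t$ errors}

If $\log\eta_i$ has a $t$ distribution with $b$ degrees of freedom, then (\ref{tail}) holds and Theorem~\ref{thm} applies. \citet[Corollary~3.5]{PV2026} present the robustness of this model as a consequence of the original theorem. The original proof uses that the density of $\eta_i$ is of order $\eta^{a-1}$ at the origin for some $a>0$, which is not true of the log-$t$ density. The present proof has no such requirement.

\subsection{Negative binomial sampling}

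Multiplying the mean in (\ref{model}) by independent variables $\gamma_i\sim{\rm Ga}(\nu,1)$, with $\nu>0$ fixed, gives the negative binomial version of the model. The robustness theory of \cite{HIS2025} is stated for $\gamma_i=1$. Since $\log\gamma_i$ has all moments, we may append it to $\xi_i$, append $1$ to $g_i$, and apply Theorem~\ref{thm}. Convergence in total variation passes to marginals, so the posterior of the original $(\beta,\xi)$ is robust in this model too.

%------------------------------------------------------------
\section{Concluding remarks}\label{sec:remark}

The posterior robustness of RSB count regression follows from two properties of the density of the log error: it is bounded by a multiple of $(1+|t|)^{-1-b}$, and its right tail is asymptotic to such a multiple. Normality of the random effects, their independence from the coefficients, and the exact form of the error density at the origin play no role. Like the original theorem, Theorem~\ref{thm} treats the error distribution as fixed and uses ${\rm Ga}(\alpha,\alpha)$ in place of a point mass at $1$. We make no claim for the point mass itself, for which (\ref{tail}) does not hold.

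%------------------------------------------------------------
%------------------------------------------------------------
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Proposition~\ref{prp}}

(i) By (\ref{peetre}), we have $w(z)\le w(t)w(t-z)$ and $w(t)\le w(z)w(t-z)$. Therefore
\begin{equation}\label{key}
h(t-z)\le\frac{M}{w(t-z)}\le M\min\left\{\frac{w(t)}{w(z)},\ \frac{w(z)}{w(t)}\right\}.
\end{equation}
Substituting this into (\ref{conv}) gives both bounds.

\medskip\noindent
(ii) Fix $z$ and put $\varphi(t)=w(t)h(t-z)-A$. This function is bounded, by (\ref{key}). It tends to $0$ as $t\to\infty$, by (\ref{tail}) and because $w(t)/w(t-z)\to1$. With the finite measure $\mu(dt)=\exp(-e^t)\,dt/w(t)$, we have
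\[
\frac{f(k;z)}{N_k}-A=\frac{\int\varphi(t)\,e^{kt}\,\mu(dt)}{\int e^{kt}\,\mu(dt)}.
\]
Split the numerator at any $R\in\R$. The part over $t\le R$ is at most $e^{kR}\mu(\R)\sup|\varphi|$ in absolute value, and the denominator is at least $e^{k(R+1)}\mu([R+1,\infty))>0$. Hence
\[
\left|\frac{f(k;z)}{N_k}-A\right|\le\sup_{t>R}|\varphi(t)|+e^{-k}\,\frac{\mu(\R)\sup|\varphi|}{\mu([R+1,\infty))}.
\]
Let $k\to\infty$ and then $R\to\infty$. \qed

\section{Proof of Theorem~\ref{thm}}\label{sec:pf-thm}

Take $\omega$ large enough that $y_j\ge1$ for all $j\in\Lc$. The letter $C$ denotes finite constants, not always the same, that do not depend on $(\beta,\xi,\omega)$. Define
\[
Q=\prod_{i\in\Kc}f(y_i;z_i)\qquad\text{and}\qquad Q_\omega=Q\prod_{j\in\Lc}\frac{f(y_j;z_j)}{AN_{y_j}},
\]
as functions of $(\beta,\xi)$. Then $p(\beta,\xi|y_\Kc)=\pi Q/\int\pi Q$ and $p(\beta,\xi|y)=\pi Q_\omega/\int\pi Q_\omega$. By Proposition~\ref{prp}(ii), $Q_\omega\to Q$ pointwise.

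Since $\Lc$ is non-empty, $|\Kc_+|\ge p$. Given $(\beta,\xi)$, let $r$ be the $p$-th smallest of the numbers $|z_i|$, $i\in\Kc_+$. Choose $p$ indices in $\Kc_+$ with $|z_i|\le r$. By (\ref{design}), the corresponding equations $x_i^\top\beta=z_i-g_i^\top\xi_i$ can be solved for $\beta$, and so
\begin{equation}\label{beta}
|\beta|\le C(r+|\xi|).
\end{equation}
One constant serves for all of the finitely many choices of indices. It follows that $1+|z_j|\le C(1+r)(1+|\xi|)$, and hence $w(z_j)\le Cw(r)w(|\xi|)$, for every $j\in\Lc$. On the other hand, at least $|\Kc_+|-p+1$ indices in $\Kc_+$ have $w(z_i)\ge w(r)$, and the rest have $w(z_i)\ge1$.

Now apply Proposition~\ref{prp}(i) to the indices in $\Kc_+$ and $\Lc$, and use $f\le1$ for the zero counts. Since $|\Kc_+|-p+1\ge|\Lc|$, we obtain
\begin{equation}\label{dom}
Q_\omega\le C\,\frac{\prod_{j\in\Lc}w(z_j)}{\prod_{i\in\Kc_+}w(z_i)}\le C\,\frac{\{w(r)\,w(|\xi|)\}^{|\Lc|}}{w(r)^{|\Kc_+|-p+1}}\le C\,w(|\xi|)^{|\Lc|}.
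\end{equation}
The right-hand side has finite prior expectation by assumption. By dominated convergence, $\pi Q_\omega\to\pi Q$ in $L^1$ as well as pointwise. In particular $\int\pi Q_\omega\to\int\pi Q>0$, and dividing by these integrals gives both assertions. \qed

\begin{remark}\label{rem}
Let $d=|\Kc_+|+1-|\Lc|-p\ge0$. By (\ref{beta}), $w(|\beta|)\le Cw(r)w(|\xi|)$, so the second bound in (\ref{dom}) gives
\[
Q_\omega\le C\,w(|\xi|)^{|\Lc|+d}\big/\,w(|\beta|)^{d}.
\]
If $\xi$ is normal and $\pi(\beta|\xi)$ is bounded but improper, this is integrable against the prior whenever $(1+b)d>p$, and the proof ends as before. This recovers Remark~S1 of \cite{HIS2025}.
\end{remark}

\end{document}
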